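\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Dv}{\mathfrak{D}}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{\emph{#1}}}

\begin{document}

\title{Robust Functional Regression from a Few Points per Curve:\\ Exact Minimax Rates without Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust estimators for the functional linear model need no moments of the error, but their guarantees require the number $p$ of points recorded on each predictor to diverge. Pooled least-squares estimators are consistent with two random points per predictor, but their theory requires a finite error variance. This paper determines what can be achieved when the design is sparse and the errors are heavy-tailed at the same time. For random fields observed with noise, and for conditionally symmetric errors with tail index $q\in[0,2)$, we obtain the minimax rate up to constants, simultaneously for all sample sizes $n$ and all $p\geq 2$. Two points give a polynomial rate even if the errors have no moment of any order. However, the rate contains a term that is absent from the least-squares theory, and its exponent depends on $p$. Robustness therefore costs a power of $n$ for every fixed $p$, and the cost disappears at a sharp threshold of order $\log n/\log\log n$. The optimal estimator uses a score built from Bessel polynomials, and the lower bound is built from the majority function. If the errors are instead independent of the predictor, two points recover the Gaussian rate up to a logarithmic factor, without moments or symmetry.
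\end{abstract}

\section{Introduction}

Curves, images and spatial fields are now routinely used to explain a scalar outcome. The standard tool for this purpose is the functional linear model
\begin{align}
\label{eq:FLM}
Y=\langle X,\beta_0\rangle+\epsilon=\int_{\mathcal I}X(\mathbf t)\beta_0(\mathbf t)\dd\mathbf t+\epsilon,
\end{align}
where $X$ is a random field on $\mathcal I\subset\mathbb R^d$, $\beta_0$ is an unknown coefficient function and $\epsilon$ is an error. For completely observed predictors the model is well understood. Minimax prediction rates were obtained by \citet{CKS}, \citet{CJ} and \citet{CY}, among others. Estimators that resist heavy-tailed errors were developed by \citet{SL} and \citet{BSV}, who replace the square loss by one with a bounded derivative.

In practice each predictor is recorded at only $p$ points. \citet{Kato} studied quantile regression with $p$ growing fast enough for this to be negligible. \citet{KN} treated a general class of thin-plate spline M-estimators on a common grid and kept track of the discretization error. If $\beta_0$ has $m$ derivatives, $X$ is $\kappa$-H\"older in mean square and the grid is regular, their bound on the squared prediction error is $n^{-2m/(2m+d)}+p^{-2\kappa/d}$, up to logarithms. Their aim was to combine resistance to outliers with validity under both dense and sparse sampling. For bounded $p$, however, the bound does not tend to zero. On a common grid this cannot be helped, because a component of $X$ that vanishes on the grid is never seen.

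Sparse designs become informative when the points vary between subjects, as information can then be pooled \citep{YMW,ZYZ}. For errors with finite variance this problem was recently settled by \citet{YYa}. See also \citet{YYb}, who treat principal component estimators and describe related work of Cai and Li for known eigenfunctions. In our notation, the minimax prediction rate under finite variance is $\varrho_1+\varrho_2$, where
\begin{align}
\label{eq:rho12}
\varrho_1=n^{-\frac1{1+\nu_1}},\qquad \varrho_2=(np)^{-\frac1{1+\nu_2}},\qquad
\nu_1=\frac{d}{2m+2\kappa+d},\qquad \nu_2=\frac{2\kappa+2d}{2m+2\kappa+d}.
\end{align}
Pooling works because the square loss is a polynomial in $X$, so that it can be estimated without bias from two points. No robust loss is a polynomial. To our knowledge it has not been known whether $\beta_0$ can be estimated consistently from a bounded number of points under, say, Cauchy errors and a non-Gaussian predictor, nor what the best rate would be.

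This paper answers both questions. Suppose that $\epsilon$ is symmetric given $X$ and that its conditional tails are of order $x^{-q}$ with $q\in[0,2)$, where $q=0$ imposes no decay at all. We prove that the minimax rate is $\varrho_1+\varrho_2+\varrho_3$, where
\begin{align}
\label{eq:rho3}
\varrho_3=\left(np^{3-q}\right)^{-\frac1{1+\nu_2+\tau_p}},\qquad \tau_p=\frac{2-q}{4(p-1)+2q}.
\end{align}
The upper and lower bounds agree up to constants that depend on neither $n$ nor $p$. Thus heavy tails and sparse sampling interact. Under finite variance, passing from two to three points per curve changes only a constant, whereas under heavy tails it changes the exponent. We also show that the new term is caused by the dependence of the error distribution on $X$. For errors independent of $X$, as in \citet{KN}, the rate $\varrho_1+\varrho_2$ is attainable up to a logarithmic factor for every $p\geq2$, without moments or symmetry.

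Several of our tools are classical. Replacing a score by an unbiased estimate of it is the corrected score principle of \citet{Stef} and \citet{Nak}; see \citet{LMW} for a recent version for quantile regression with Gaussian measurement errors. Trigonometric criteria for regression with heavy tails appear in \citet{CH}. The flatness of the phase of the Bessel polynomials \citep{KF} is the basis of the filter of \citet{Thom}. Lower bounds that match low-order moments are familiar from \citet{LNS}. What is new here is the use of the Bessel polynomials to convert symmetry into two orders of bias reduction per sampling point, together with a construction which shows that no procedure can do better.

Section~\ref{sec:2} introduces the estimators and Section~\ref{sec:3} presents their rates with the matching lower bounds. Section~\ref{sec:4} describes the computation and Section~\ref{sec:5} lists what remains open. All proofs are in the Appendix.

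\section{Polynomial Scores for Functional Regression}
\label{sec:2}

\subsection{The Proposed Family of Estimators}

We take $\mathcal I=(0,1)^d$ and write $\|\cdot\|$ for the norm of $\mathcal L^2(\mathcal I)$. The Sobolev space of order $s$ on $\mathcal I$ is denoted by $\Hs^s$, and $\|f\|_{-s}=\sup\{\langle f,g\rangle:\|g\|_{\Hs^s}\leq1\}$ is the dual norm. The data are $n$ independent copies of $(Y,(\T_j,Z_j)_{j=1}^p)$, where $Y$ follows \eqref{eq:FLM} and
\begin{align*}
Z_j=X(\T_j)+\zeta_j,\quad(j=1,\ldots,p).
\end{align*}
We fix $m>d/2$, $\kappa>0$ and $B\geq1$ and make the following assumptions.

\begin{enumerate}[label=(A\arabic*), ref=(A\arabic*)]
\item\label{A1} Given $(X,Y)$, the pairs $(\T_j,\zeta_j)$ are i.i.d.\ and $\T_j$ is uniform on $\mathcal I$. Moreover, $\E\{\zeta_j|X,Y,\T_j\}=0$ and $\E\{\zeta_j^2|X,Y\}\leq B^2$.
\item\label{A2} $\|\beta_0\|_{\Hs^m}\leq B$.
\item\label{A3} $X$ is centered, $\|X\|\leq B$ almost surely and, for all $f\in\mathcal L^2(\mathcal I)$,
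\begin{align*}
B^{-1}\|f\|^2_{-(\kappa+d/2)}\leq\E\{\langle X,f\rangle^2\}\leq B\|f\|^2_{-(\kappa+d/2)}.
\end{align*}
\end{enumerate}
Assumption~\ref{A1} leaves the distribution of the measurement errors unknown and lets it depend on the signal. The inequalities in \ref{A3} are a link condition of the type used by \citet{CJ}. They hold, for $B$ large enough, if $X$ has a Mat\'ern covariance of smoothness $\kappa$, and they do not require the eigenfunctions to be known. For $\kappa<1$ they imply, by the Sobolev embedding theorem, the mean square H\"older condition of \citet{KN}. The bound on $\|X\|$ is relaxed in Theorem~\ref{thm:2}.

Put $a=1+2\kappa/d$ and $b=m/d$, so that $\nu_1=1/(a+2b)$ and $\nu_2=(a+1)\nu_1$. We work with an orthonormal basis $\{\phi_k\}_{k\geq1}$ of $\mathcal L^2(\mathcal I)$ such that, with $f_k=\langle f,\phi_k\rangle$,
\begin{align}
\label{eq:basis}
\Phi:=\sup_k\|\phi_k\|_\infty<\infty,\qquad
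\|f\|^2_{\Hs^m}\asymp\sum_kk^{2b}f_k^2,\qquad
\|f\|^2_{-(\kappa+d/2)}\asymp\|f\|_*^2:=\sum_kk^{-a}f_k^2.
\end{align}
Such a basis is obtained from wavelets in Section~\ref{app:basis}. Choose $R\geq1$ and $A>0$, depending only on $(d,m,\kappa,B)$, so that \ref{A2} implies $\sum_kk^{2b}\beta_{0,k}^2\leq R^2$ and \ref{A3} implies $\E\{\langle X,f\rangle^2\}\geq8\|f\|_*^2/A$. Our estimators take values in
\begin{align*}
\Theta_K=\Big\{\sum_{k\leq K}f_k\phi_k:\ \sum_{k\leq K}k^{2b}f_k^2\leq R^2\Big\}.
\end{align*}
Since $2b>1$, the function $\beta_0$ and all members of $\Theta_K$ are bounded by $F=\Phi R(\sum_kk^{-2b})^{1/2}\geq1$.

An M-estimator solves an empirical version of $\E\{X\psi(Y,\langle X,f\rangle)\}=0$, where usually $\psi(y,s)$ is a function of the residual $y-s$. We give up this form and require instead that $\psi$ be a polynomial in the fitted value,
\begin{align}
\label{eq:poly}
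\psi(y,s)=\sum_{l=0}^{r}c_l(y)s^l,\qquad r=p-1.
\end{align}
Resistance to outlying responses comes from taking the $c_l$ bounded. Let $W_j(f)=Z_jf(\T_j)$, with indices read modulo $p$, and define
\begin{align}
\label{eq:Psi}
\Psi_k(f)=\frac1p\sum_{j=1}^pZ_j\phi_k(\T_j)\sum_{l=0}^rc_l(Y)\,W_{j+1}(f)\cdots W_{j+l}(f).
\end{align}
No point occurs twice in any product. Hence \ref{A1} gives
\begin{align}
\label{eq:unbiased}
\E\{\Psi_k(f)|X,Y\}=\langle X,\phi_k\rangle\,\psi(Y,\langle X,f\rangle),
\end{align}
so that discretization introduces no bias. Let $\Psi_{i,k}$ denote \eqref{eq:Psi} computed from the $i$th subject and let $\Pi$ denote the projection onto $\Theta_K$ in the norm $\|\cdot\|_*$. The estimator is $\widehat\beta_n=f^{(n)}$, where $f^{(0)}=0$ and
\begin{align}
\label{eq:est}
f^{(i)}=\Pi\Big[f^{(i-1)}+\frac Ai\sum_{k\leq K}k^a\,\Psi_{i,k}(f^{(i-1)})\,\phi_k\Big],\quad(i=1,\ldots,n).
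\end{align}

\subsection{Choice of the Score}

If $\epsilon$ is symmetric given $X$, the bounded score $u^{-1}\sin\{u(y-s)\}=u^{-1}\Imag(e^{\ii uy}e^{-\ii us})$ has conditional mean zero at the true fitted value. To bring it into the form \eqref{eq:poly} we could replace $e^{-\ii us}$ by its Taylor polynomial of degree $r$, at the price of a bias of order $u^r$ or $u^{r+1}$. But only the phase of the approximating polynomial affects the bias, since its modulus merely reweights the observations. This suggests the normalized reverse Bessel polynomial
\begin{align*}
\theta_r(z)=\sum_{l=0}^r\vartheta_lz^l,\qquad\vartheta_l=2^l\binom rl\frac{(2r-l)!}{(2r)!},
\end{align*}
and the score $\psi_u(y,s)=u^{-1}\Imag\{e^{\ii uy}\theta_r(-\ii us)\}$. For $p=2$ and $p=3$ this score is
\begin{align*}
\frac{\sin(uy)}u-s\cos(uy)\qquad\text{and}\qquad\Big(1-\frac{u^2s^2}3\Big)\frac{\sin(uy)}u-s\cos(uy),
\end{align*}
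respectively. Its bias is of order $u^{2r}$, as the next result shows.

\begin{prop}
\label{prop:1}
Suppose that $\epsilon$ is symmetric about zero given $X$. Put $S=\langle X,\beta_0\rangle$ and $\varphi(u)=\E\{\cos(u\epsilon)|X\}$. Then $\E\{\psi_u(Y,s)|X\}=\varphi(u)\psi_u(S,s)$ for all $s\in\mathbb R$ and $u>0$, and
\begin{align*}
\psi_u(S,S)=\frac{u^{2r}S^{2r+1}}{(2r)!}\int_0^1(1-z^2)^r\cos(uSz)\dd z.
\end{align*}
\end{prop}
\noindent
One step of Richardson extrapolation removes the leading part of the bias that is not due to large errors. For a tuning constant $L$, which plays the role of the cut-off in the Huber loss, we therefore use
\begin{align}
\label{eq:score}
\psi=\frac{4^r\psi_{1/L}-\psi_{2/L}}{4^r-1}.
\end{align}

\section{Asymptotic Properties}
\label{sec:3}

For a class $\mathcal P$ of distributions, the minimax prediction risk is
\begin{align*}
\mathcal R_{n,p}(\mathcal P)=\inf_{\widehat\beta}\sup_{\mathcal P}\E\{\langle X^\star,\widehat\beta-\beta_0\rangle^2\},
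\end{align*}
where $X^\star$ is a copy of $X$ independent of the data and the infimum is over all estimators. Unless we say otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $(d,m,\kappa,q,B)$.

\subsection{Conditionally Symmetric Errors}

Our assumption on the errors involves an index $q\in[0,2)$.

\begin{enumerate}[label=(A\arabic*), ref=(A\arabic*), start=4]
\item\label{A4} Given $X$, the error $\epsilon$ is symmetric about zero and $\Prob(|\epsilon|>Bx\,|X)\leq x^{-q}/4$ for all $x\geq1$.
\end{enumerate}
Symmetry is the classical condition under which M-estimators with an even convex loss are Fisher consistent. It allows heteroscedasticity, as well as gross errors whose frequency and size depend on the predictor. Cauchy errors correspond to $q=1$. For $q=0$, a quarter of the errors may come from a completely arbitrary symmetric distribution.

Let $\mathcal P_q$ be the class defined by \ref{A1}--\ref{A4}, and put $\varrho=\max(\varrho_1,\varrho_2,\varrho_3)$ with the notation of \eqref{eq:rho12} and \eqref{eq:rho3}. The following is our main result.

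\begin{theorem}
\label{thm:1}
There is a $B_0$, depending only on $(d,m,\kappa)$, such that for $B\geq B_0$ and $q\in[0,2)$,
\begin{align*}
\mathcal R_{n,p}(\mathcal P_q)\asymp n^{-\frac1{1+\nu_1}}+(np)^{-\frac1{1+\nu_2}}+\left(np^{3-q}\right)^{-\frac1{1+\nu_2+\tau_p}}\qquad\text{for all }n\geq2\text{ and }p\geq2.
\end{align*}
The upper bound holds for every $B\geq1$. It is attained by \eqref{eq:est} with the score \eqref{eq:score},
\begin{align*}
K=\lceil\varrho^{-\nu_1}\rceil\qquad\text{and}\qquad L=C_1\max\big\{1,\ p^{-1}\varrho^{-1/(4p-4+2q)}\big\},
\end{align*}
where $C_1$ is a sufficiently large constant.
\end{theorem}
\noindent
The first term is the rate for complete predictors and Gaussian errors, and the second is the cost of discrete sampling. The third is the additional cost of robustness. For an example, take $d=1$, $m=2$ and $\kappa=1/2$, so that $X$ is as rough as Brownian motion. Complete observation gives the rate $n^{-6/7}$, and a fixed number of points gives the following rates.
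\begin{center}
\begin{tabular}{l|cccc}
 & $p=2$ & $p=3$ & $p=4$ & any fixed $p$\\ \hline
Gaussian errors & $n^{-2/3}$ & $n^{-2/3}$ & $n^{-2/3}$ & $n^{-2/3}$\\
Cauchy-type tails, $q=1$ & $n^{-3/5}$ & $n^{-5/8}$ & $n^{-7/11}$ & $n^{-(2p-1)/(3p-1)}$\\
Arbitrary tails, $q=0$ & $n^{-1/2}$ & $n^{-4/7}$ & $n^{-3/5}$ & $n^{-(2p-2)/(3p-2)}$
\end{tabular}
\end{center}
The lower bound needs only mild heteroscedasticity. In its proof all conditional error densities are smooth and lie between $1/2$ and $3/2$ times one common density.

Because Theorem~\ref{thm:1} is uniform in $p$, it locates the point at which robustness becomes free.

\begin{cor}
\label{cor:1}
Let $B\geq B_0$, $c\in(0,1)$ and
\begin{align*}
p_n^\star=\frac{\log n}{4(1+\nu_2)\log\log n}.
\end{align*}
As $n\to\infty$, the ratio $\mathcal R_{n,p}(\mathcal P_q)/(\varrho_1+\varrho_2)$ stays bounded if $p\geq(1+c)p_n^\star$ and tends to infinity if $2\leq p\leq(1-c)p_n^\star$.
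\end{cor}
\noindent
There are thus two phase transitions. Beyond $p_n^\star$, which does not depend on $q$, the tails of the errors no longer affect the rate. Beyond $p\asymp n^{(2\kappa+d)/(2m+2\kappa+2d)}$, the transition found by \citet{YYa}, neither does the discretization. The same three regimes govern the estimation of $\beta_0$ itself.

\begin{cor}
\label{cor:2}
For $B\geq B_0$ and all $n,p\geq2$, $\ \inf_{\widehat\beta}\sup_{\mathcal P_q}\E\{\|\widehat\beta-\beta_0\|^2\}\asymp\varrho^{2m/(2m+2\kappa+d)}$.
\end{cor}

One may ask whether the new exponent is an artifact of the generality of \ref{A1} or of the boundedness in \ref{A3}. It is not. Let $\mathcal P_q^-\subset\mathcal P_q$ be the subclass in which the $\zeta_j$ are i.i.d.\ standard Gaussian and independent of everything else. Let $\mathcal P_q^+\supset\mathcal P_q$ be the class in which $\|X\|\leq B$ is weakened to $\E\{\exp(\|X\|^2/B^2)\}\leq e$, so that Gaussian predictors are allowed.

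\begin{theorem}
\label{thm:2}
Let $B\geq B_0$ and fix $p\geq2$. Then, as $n\to\infty$ and with constants that may depend on $p$,
\begin{align*}
\mathcal R_{n,p}(\mathcal P_q^-)\asymp\mathcal R_{n,p}(\mathcal P_q^+)\asymp n^{-\frac1{1+\nu_2+\tau_p}}.
\end{align*}
\end{theorem}

\subsection{Errors Independent of the Predictor}

We now drop symmetry and assume independence instead.

\begin{enumerate}[label=(B\arabic*), ref=(B\arabic*), start=4]
\item\label{B4} The error $\epsilon$ is independent of $X$ and $\Prob(|\epsilon|>B)\leq1/4$.
\end{enumerate}
Every distribution on $\mathbb R$ satisfies this bound for some $B$, and an intercept may be absorbed into $\epsilon$. Let $\mathcal P_{\mathrm{ind}}$ be the class defined by \ref{A1}--\ref{A3} and \ref{B4}.

As in deconvolution problems \citep[see, e.g.,][]{Sch}, the law of an independent error cancels from a ratio of characteristic functions, here $\E\{e^{\ii uY}|X\}/\E\{e^{\ii uY}\}$. We recover $\langle X,\beta_0\rangle$ by differentiating this ratio numerically at $u=0$. Put $J=\lceil\log n\rceil$, $u_0=1/(32FB)$ and
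\begin{align*}
x_l=\frac{(2l-1)\pi}{2J},\qquad\lambda_l=\frac{(-1)^{l+1}}{4J\sin^2(x_l/2)},\qquad u_l=u_0\sin x_l,\quad(l=1,\ldots,2J).
\end{align*}
Let $\widehat\varphi_Y(u)$ be the empirical characteristic function of the first $\lfloor n/2\rfloor$ responses, projected onto the half-plane $\{\Real z\geq1/4\}$. We apply \eqref{eq:est} to the remaining subjects with the score
\begin{align}
\label{eq:score2}
\psi(y,s)=\frac1{u_0}\sum_{l=1}^{2J}\lambda_l\Imag\Big\{\frac{e^{\ii u_ly}}{\widehat\varphi_Y(u_l)}\Big\}-s.
\end{align}

\begin{theorem}
\label{thm:3}
Let $B\geq B_0$, $n\geq4$ and $p\geq2$. Then
\begin{align*}
\varrho_1+\varrho_2\ \lesssim\ \mathcal R_{n,p}(\mathcal P_{\mathrm{ind}})\ \lesssim\ \bar\varrho:=\max\Big\{\Big(\frac{\log^2n}n\Big)^{\frac1{1+\nu_1}},\ \Big(\frac{\log^2n}{np}\Big)^{\frac1{1+\nu_2}}\Big\}.
\end{align*}
The upper bound holds for every $B\geq1$ and is attained with the score \eqref{eq:score2} and $K=\lceil\bar\varrho^{\,-\nu_1}\rceil$.
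\end{theorem}
\noindent
Hence the finite variance assumed in the pooling literature can be removed at the cost of a logarithmic factor. Together, Theorems~\ref{thm:1} and~\ref{thm:3} show that independence and conditional symmetry, which give the same exponent for dense designs, give different exponents for every fixed $p$.

\section{Practical Implementation}
\label{sec:4}

The estimator \eqref{eq:est} passes through the data once and inverts no matrix. Given the values $\phi_k(\T_j)$, the $W_j(f)$ require $O(pK)$ operations and the inner sums in \eqref{eq:Psi} require $O(p^2)$ operations by Horner's rule. All the $\Psi_k(f)$ then follow in another $O(pK)$ operations. The projection $\Pi$ replaces $f_k$ by $f_k/(1+\lambda k^{a+2b})$, where $\lambda\geq0$ is the smallest value for which the result lies in $\Theta_K$. It is thus a smoothing step with a quadratic roughness penalty, and $\lambda$ is found by a scalar search.

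\section{Concluding Remarks}
\label{sec:5}

Functional regression without error moments is possible from two noisy points per predictor, and Theorem~\ref{thm:1} gives its exact price under conditional symmetry. Three questions remain open. First, our tuning uses $(m,\kappa,q,B)$, and we have not studied data-driven choices. Second, we do not know whether the logarithm in Theorem~\ref{thm:3} is needed. Third, for growing $p$ our lower bound uses measurement errors that depend on the signal. For Gaussian measurement errors the exponent is the same for each fixed $p$, by Theorem~\ref{thm:2}, but the threshold of Corollary~\ref{cor:1} might be smaller.

\appendix
\section{Appendix: Proofs of the Theoretical Results}

Throughout, $r=p-1$ and $S=\langle X,\beta_0\rangle$. The letter $C$ denotes a constant that may change between occurrences.

\subsection{Construction of the Basis}
\label{app:basis}

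Take the tensor product of the boundary-corrected orthonormal wavelets of \citet{CDV}, with regularity exceeding $s_0=\max(m,\kappa+d/2)$ and a sufficiently fine coarsest level. We use the following standard facts \citep[see also][Chapter~3]{Cohen}. Level $\ell$ has $\asymp2^{\ell d}$ members. Their supports have diameter $\lesssim2^{-\ell}$ and are spread evenly over $\mathcal I$, and the sum of their absolute values is $\lesssim2^{\ell d/2}$ everywhere. For $0\leq s\leq s_0$, $\|f\|^2_{\Hs^s}$ is equivalent to the sum over $\ell$ of $2^{2\ell s}$ times the squared norm of the projection of $f$ onto level $\ell$.

Split each level into the functions supported in the right half $\{t_1>1/2\}$ of $\mathcal I$ and the rest. Both groups have $\asymp2^{\ell d}$ members. Multiply each group by the orthogonal matrix of the discrete cosine transform, whose entries are $\lesssim2^{-\ell d/2}$ in absolute value. The new functions are uniformly bounded and span the same levels. Listing them level by level gives \eqref{eq:basis}, the last equivalence following by duality. The first groups provide one more property, which is used only for the lower bounds.
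\begin{enumerate}[label=(P), ref=(P)]
\item\label{P} For every $x\geq1$ there is a set $\Lambda$ of $K\asymp x$ indices such that $1\notin\Lambda$ and, for each $k\in\Lambda$, $k\asymp K$ and $\phi_k$ vanishes on the left half of $\mathcal I$.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:1}}

By symmetry, $\E\{e^{\ii uY}|X\}=\varphi(u)e^{\ii uS}$ with $\varphi(u)$ real, which gives the first claim. For the second, let $P(z)=(1-z^2)^r$. Its derivatives of order less than $r$ vanish at $1$, and $P^{(2r-l)}(1)=(-1)^r(2r)!\,\vartheta_l$ for $0\leq l\leq r$. For $x\neq0$, integrate $\int_{-1}^1P(z)e^{\ii xz}\dd z$ by parts $2r+1$ times. The endpoint $1$ contributes $(2r)!\,e^{\ii x}\theta_r(-\ii x)/(\ii x^{2r+1})$ and the endpoint $-1$ contributes the complex conjugate. Therefore
\begin{align*}
\Imag\{e^{\ii x}\theta_r(-\ii x)\}=\frac{x^{2r+1}}{(2r)!}\int_0^1(1-z^2)^r\cos(xz)\dd z,
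\end{align*}
which is the classical remainder formula for the diagonal Pad\'e approximant of the exponential. It is trivial for $x=0$. Take $x=uS$.

\subsection{Auxiliary Results}

The first lemma bounds the risk for a general score of the form \eqref{eq:poly}. Put $D=\|X\|+B$ and
\begin{align*}
V(X)&=\E\Big\{\Big(\sum_{l=0}^r\sqrt{l+1}\,|c_l(Y)|\,(FD)^l\Big)^2\,\Big|\,X\Big\},\\
\mathcal V&=\E\Big\{V(X)\Big(\sum_{k\leq K}k^a\langle X,\phi_k\rangle^2+\frac{D^2K^{a+1}}p\Big)\Big\}.
\end{align*}
Note that under \ref{A3}, if $V(X)$ is bounded by a number $\bar V$, then
\begin{align}
\label{eq:V}
\mathcal V\lesssim\bar V\,(K+K^{a+1}/p).
\end{align}

\begin{lemma}
\label{lem:1}
Assume \ref{A1}--\ref{A3}, except possibly the bound on $\|X\|$. Suppose that for each $f\in\Theta_K$ there are functions $w$ and $\rho$ of $X$ such that
\begin{align}
\label{eq:mono}
\E\{\psi(Y,\langle X,f\rangle)|X\}=w\,\langle X,\beta_0-f\rangle+\rho,\qquad\tfrac14\leq w\leq2,\qquad\E\{\rho^2\}\leq\eta^2.
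\end{align}
Then $\E\{\|\widehat\beta_n-\beta_0\|_*^2\}\lesssim K^{-a-2b}+\eta^2+\mathcal V/n$ for $n\geq2$, and the prediction risk obeys the same bound.
\end{lemma}

\begin{proof}
Fix $f\in\Theta_K$ and put $H(f)=\sum_{k\leq K}k^a\Psi_k(f)\phi_k$.

\mypar{Step 1: Variance.} We work conditionally on $(X,Y)$ and write $\|\cdot\|_2$ for the conditional root mean square. By \ref{A1}, $\|Z_j\|_2\leq D$. Fix $k$ and put $e_j=Z_j\phi_k(\T_j)-\langle X,\phi_k\rangle$ and $W_{j,l}=W_{j+1}(f)\cdots W_{j+l}(f)$. Since $l<p$, independence gives $\|W_{j,l}\|_2\leq(FD)^l$ and $\|e_jW_{j,l}\|_2\leq\Phi D(FD)^l$.

If $j\notin\{j',\ldots,j'+l\}$ modulo $p$, the centered variable $e_j$ is independent of $W_{j,l}\,e_{j'}W_{j',l}$. In that case $e_jW_{j,l}$ and $e_{j'}W_{j',l}$ are orthogonal. At most $p(l+1)$ pairs $(j,j')$ remain, so that
\begin{align*}
\Big\|\frac1p\sum_{j=1}^pe_jW_{j,l}\Big\|_2\leq\sqrt{\frac{l+1}p}\,\Phi D(FD)^l.
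\end{align*}
By Minkowski's inequality,
\begin{align*}
\|\Psi_k(f)\|_2\leq\Big(|\langle X,\phi_k\rangle|+\frac{\Phi D}{\sqrt p}\Big)\sum_{l=0}^r\sqrt{l+1}\,|c_l(Y)|(FD)^l.
\end{align*}
Hence $\E\{\|H(f)\|_*^2\}=\sum_{k\leq K}k^a\E\{\Psi_k(f)^2\}\lesssim\mathcal V$.

\mypar{Step 2: Drift.} Let $\beta^K=\sum_{k\leq K}\beta_{0,k}\phi_k\in\Theta_K$, so that $\|\beta_0-\beta^K\|_*^2\leq R^2K^{-a-2b}$. Put $h=\beta^K-f$ and $\bar\eta^2=K^{-a-2b}+\eta^2$. By \eqref{eq:unbiased}, \eqref{eq:mono} and the inequality $|xy|\leq x^2/8+2y^2$,
\begin{align*}
\E\{\langle H(f),h\rangle_*\}&=\E\{w\langle X,h\rangle^2\}+\E\big\{\langle X,h\rangle\big(w\langle X,\beta_0-\beta^K\rangle+\rho\big)\big\}\\
&\geq\tfrac18\E\{\langle X,h\rangle^2\}-C\bar\eta^2\ \geq\ \|h\|_*^2/A-C\bar\eta^2.
\end{align*}

\mypar{Step 3: Recursion.} We conclude with the usual argument for projected stochastic approximation \citep{NJLS}. Let $E_i=\E\{\|f^{(i)}-\beta^K\|_*^2\}$. The projection $\Pi$ is non-expansive and fixes $\beta^K$, and $f^{(i-1)}$ is independent of the $i$th subject. Steps 1 and 2 therefore give
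\begin{align*}
E_i\leq(1-2/i)E_{i-1}+C\bar\eta^2/i+C\mathcal V/i^2.
\end{align*}
Multiplying by $i(i-1)$ and summing over $i=2,\ldots,n$ yields $n(n-1)E_n\lesssim n^2\bar\eta^2+n\mathcal V$. The lemma follows from the triangle inequality and \ref{A3}.
\end{proof}

The second lemma is the core of the lower bound. Suppose that the regression function contains a sum of $2r+1$ random signs, of which only $r$ are seen. Then symmetric errors can be chosen so that a small shift of the regression function is detectable only at frequencies of order $1/L$.

\begin{lemma}
\label{lem:2}
There is an absolute constant $C_2\geq1$ with the following property. Let $r\geq1$, $N=2r+1$, $q\in[0,2)$, $0<\Delta\leq1/N$, $L\geq1$ and
\begin{align}
\label{eq:delta}
0<\delta\leq(\Delta/C_2)^NL^{-2r-q}.
\end{align}
Then there are even probability densities $g_{\sigma,s}$, indexed by $\sigma\in\{-1,1\}^N$ and $s\in\{-1,1\}$, such that:
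\begin{enumerate}[label=\Alph*., ref=\Alph*]
\item\label{LA} $\int_{|y|>C_2x}g_{\sigma,s}(y)\dd y\leq x^{-q}/4$ for all $x\geq1$.
\item\label{LB} Let $\sigma$ be uniformly distributed, let $U=\Delta\sum_{l=1}^N\sigma_l$, and let $\epsilon$ have density $g_{\sigma,s}$ given $\sigma$. For a set $\mathcal J$ of $r$ indices, let $Q_s$ be the law of $(\sigma_{\mathcal J},\,U+s\delta+\epsilon)$. Then there is a measure $Q_0$ with $Q_0\leq Q_1$, $Q_0\leq Q_{-1}$ and
\begin{align*}
\int\frac{(\dd Q_1-\dd Q_{-1})^2}{\dd Q_0}\leq C_2\,\delta^2L^{q-2}.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
All constants in this proof are absolute and do not depend on $C_2$. We write $\widehat h(u)=\int e^{\ii uy}h(y)\dd y$.

\mypar{Step 1: An identity for the majority function.} For real $u$ with $0<|u|\leq3/2$, put $\mu_\pm(x)=\{1\pm\ii x\cot(\Delta u)\}/2$ and
\begin{align*}
m_\sigma(u)=\sum_{\mathcal A\subset\{1,\ldots,N\}:\ |\mathcal A|>r}\ \prod_{l\in\mathcal A}\mu_+(\sigma_l)\prod_{l\notin\mathcal A}\mu_-(\sigma_l).
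\end{align*}
This is the multilinear extension of the indicator of a positive majority, evaluated at the imaginary point $\ii\cot(\Delta u)\sigma$. Complex conjugation exchanges $\mu_+$ and $\mu_-$, and so does the map $u\mapsto-u$. Exactly one of $\mathcal A$ and its complement has more than $r$ elements. Hence $m_\sigma+\overline{m_\sigma}=\prod_l\{\mu_+(\sigma_l)+\mu_-(\sigma_l)\}=1$, and we may write
\begin{align*}
2m_\sigma=1+\ii M_\sigma,\qquad\text{with }M_\sigma\text{ real and odd in }u.
\end{align*}
Direct multiplication shows that $e^{\ii u\Delta\sigma_l}\mu_+(\sigma_l)=\ii\sigma_l/\{2\sin(\Delta u)\}$, which has mean zero. Each $\mathcal A$ in the sum contains an index outside $\mathcal J$. By independence of the signs, $\E\{e^{\ii uU}m_\sigma(u)|\sigma_{\mathcal J}\}=0$, that is,
\begin{align}
\label{eq:maj}
\E\{e^{\ii uU}M_\sigma(u)|\sigma_{\mathcal J}\}=\ii\,\E\{e^{\ii uU}|\sigma_{\mathcal J}\}.
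\end{align}
Thus the real function $M_\sigma$ acts as multiplication by $\ii$. This is what allows a symmetric perturbation to imitate a shift.

\mypar{Step 2: The densities.} Fix an even Schwartz probability density $g$ with $\widehat g$ supported in $[-1,1]$. The normalized square of the Fourier transform of an even real bump function will do. Fix also an even, real, smooth $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let
\begin{align*}
t_L(y)=\frac2{\pi L}\Big(1+\frac{y^2}{L^2}\Big)^{-2}.
\end{align*}
This is a density with variance $L^2$ and $|t_L'|\leq2t_L/L$. In particular, $t_L(y-x)\asymp t_L(y)$ for $|x|\leq2$. Define $h_\sigma$ by
\begin{align*}
\widehat h_\sigma(u)=-\tan(\delta u)\,M_\sigma(u)\,\{1-\chi(Lu)\}\,\widehat g(u)
\end{align*}
for $1/L\leq|u|\leq1$ and $\widehat h_\sigma(u)=0$ otherwise. This function is real, even, smooth and compactly supported, and it vanishes at $0$. Hence $h_\sigma$ is real and even and integrates to zero. With $\varepsilon=L^{-q}/12$, put
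\begin{align*}
g_{\sigma,s}=(1-\varepsilon)(g+sh_\sigma)+\varepsilon t_L.
\end{align*}

\mypar{Step 3: Positivity and tails.} If $\widehat h$ is smooth and compactly supported, Fourier inversion applied to $(1+y^4/L^4)h(y)$ gives
\begin{align}
\label{eq:inv}
|h(y)|\leq CL\,t_L(y)\int\big\{|\widehat h(u)|+L^{-4}|\widehat h^{(4)}(u)|\big\}\dd u.
\end{align}
Let $0<|u|\leq1$. The function $M_\sigma=-\ii(2m_\sigma-1)$ extends holomorphically to the disc $|z-u|\leq|u|/2$. Since $\Delta\leq1/3$ and $\delta\leq1/3$, on this disc we have
\begin{align*}
|\cot(\Delta z)|\leq\frac4{\Delta|u|},\qquad|M_\sigma(z)|\leq2\Big(\frac5{\Delta|u|}\Big)^N,\qquad|\tan(\delta z)|\leq3\delta|u|.
\end{align*}
By Cauchy's estimates, for $j\leq4$ the $j$th derivative of $\tan(\delta u)M_\sigma(u)$ is at most $C\delta(5/\Delta)^N|u|^{-2r-j}$ in absolute value. The $j$th derivative of $\{1-\chi(Lu)\}\widehat g(u)$ is bounded by $CL^j$. By the Leibniz rule,
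\begin{align*}
|\widehat h_\sigma^{(j)}(u)|\leq C\delta(5/\Delta)^NL^j|u|^{-2r}\,\mathbf 1\{|u|\geq1/L\}.
\end{align*}
As $\int_{1/L}^\infty u^{-2r}\dd u\leq L^{2r-1}$, \eqref{eq:inv} and \eqref{eq:delta} give $|h_\sigma|\leq C\delta(5/\Delta)^NL^{2r}t_L\leq\varepsilon t_L/2$ for $C_2$ large enough. Therefore
\begin{align}
\label{eq:sandwich}
\varepsilon t_L/2\ \leq\ g_{\sigma,s}\ \leq\ g+L^{-q}t_L/8,
\end{align}
and $g_{\sigma,s}$ is a probability density. By Chebyshev's inequality, the mass of $t_L$ outside $[-x,x]$ is at most $\min(1,L^2/x^2)\leq(L/x)^q$. The mass of $g$ outside $[-C_2x,C_2x]$ is at most $x^{-2}/8$ for large $C_2$. This proves part~\ref{LA}.

\mypar{Step 4: Cancellation.} Let $\pi_s$ be the density of $U+s\delta+\epsilon$ given $\sigma_{\mathcal J}$, and define $g_L$ by $\widehat g_L(u)=\chi(Lu)\widehat g(u)$. By \eqref{eq:maj} and the identity $e^{\ii s\delta u}\{1-\ii s\tan(\delta u)\}=1/\cos(\delta u)$,
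\begin{align*}
\widehat\pi_s(u)=\E\{e^{\ii uU}|\sigma_{\mathcal J}\}\Big[(1-\varepsilon)\frac{\widehat g(u)-\widehat g_L(u)}{\cos(\delta u)}+e^{\ii s\delta u}\big\{(1-\varepsilon)\widehat g_L(u)+\varepsilon\widehat t_L(u)\big\}\Big],
\end{align*}
where the quotient is read as zero for $|u|>1$. The first term does not depend on $s$. With $\bar g=(1-\varepsilon)g_L+\varepsilon t_L$ we thus have
\begin{align*}
\pi_1(y)-\pi_{-1}(y)=\E\{\bar g(y-U-\delta)-\bar g(y-U+\delta)\,|\,\sigma_{\mathcal J}\}.
\end{align*}
The Fourier transform of $g_L'$ is supported in $[-2/L,2/L]$ and its $j$th derivative is bounded by $CL^{1-j}$ for $j\leq4$. So \eqref{eq:inv} gives $|g_L'|\leq Ct_L/L$, and hence $|\bar g'|\leq Ct_L/L$. Since $|U|+\delta\leq2$, it follows that $|\pi_1-\pi_{-1}|\leq C\delta t_L/L$. By \eqref{eq:sandwich}, $\pi_{\pm1}\geq cL^{-q}t_L$ for an absolute $c>0$. Part~\ref{LB} follows on taking for $Q_0$ the product of the law of $\sigma_{\mathcal J}$ and the measure $cL^{-q}t_L(y)\dd y$.
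\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}

Steps 1 and 2 prove the upper bound and Steps 3--6 the lower bound.

\mypar{Step 1: Slope, bias and variance of the score.} Put $u=1/L\leq1/2$ and $\alpha=1/(4^r-1)\leq1/3$, so that \eqref{eq:score} reads $\psi=(1+\alpha)\psi_u-\alpha\psi_{2u}$. By Proposition~\ref{prop:1},
\begin{align*}
\bar\psi(s):=\E\{\psi(Y,s)|X\}=(1+\alpha)\varphi(u)\psi_u(S,s)-\alpha\varphi(2u)\psi_{2u}(S,s).
\end{align*}
We have $\vartheta_0=\vartheta_1=1$ and $l!\,\vartheta_l=\prod_{j<l}(2r-2j)/(2r-j)\leq1$, whence $|\theta_r'(z)-1|\leq e^{|z|}-1$. It follows that $-\partial_s\psi_u(S,s)=\Real\{e^{\ii uS}\theta_r'(-\ii us)\}$ is within $u|S|+e^{u|s|}-1$ of $1$, and similarly with $2u$ in place of $u$.

The function $(1+\alpha)\cos x-\alpha\cos2x$ is at least $1-x^2$ and is bounded by $5/3$ in absolute value. Since $\Prob(|\epsilon|\leq B|X)\geq3/4$, for $Bu\leq1$ we get
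\begin{align*}
\tfrac13-B^2u^2\leq(1+\alpha)\varphi(u)-\alpha\varphi(2u)\leq\tfrac53.
\end{align*}
Consequently, $-\bar\psi'(s)\in[1/4,2]$ whenever $\max(B,|S|,|s|)\leq L/200$. By the mean value theorem, for every $f\in\Theta_K$,
\begin{align}
\label{eq:slope}
\bar\psi(\langle X,f\rangle)=w\langle X,\beta_0-f\rangle+\bar\psi(S)\ \text{ with }\ \tfrac14\leq w\leq2,\qquad\text{if }\max(B,F\|X\|)\leq L/200.
\end{align}

Next, \ref{A4} implies that $\Prob(|\epsilon|>x|X)\leq(B/x)^q$ for all $x>0$. Integrating this bound gives
\begin{align}
\label{eq:trunc}
\E\{\min(1,u^2\epsilon^2)|X\}\leq\frac2{2-q}(Bu)^q,
\end{align}
so that $1-\varphi(u)$ and $1-\varphi(2u)$ are $\lesssim u^q$. Since $(1+\alpha)u^{2r}=\alpha(2u)^{2r}$, Proposition~\ref{prop:1} yields
\begin{align}
\label{eq:bias}
|\bar\psi(S)|&=(1+\alpha)\frac{u^{2r}|S|^{2r+1}}{(2r)!}\Big|\int_0^1(1-z^2)^r\{\varphi(u)\cos(uSz)-\varphi(2u)\cos(2uSz)\}\dd z\Big|\nonumber\\
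&\lesssim\frac{|S|^{2r+1}(1+S^2)}{(2r)!}\,L^{-2r-q}.
\end{align}
Finally, the coefficients of $\psi$ satisfy $|c_0(y)|\leq2\min(|y|,L)$ and $|c_l(y)|\leq2/l!$ for $l\geq1$. By \eqref{eq:trunc},
\begin{align}
\label{eq:var}
V(X)\lesssim L^{2-q}+S^2+\Big(\sum_{l=1}^r\frac{\sqrt{l+1}\,(FD)^l}{l!}\Big)^2.
\end{align}
None of \eqref{eq:slope}--\eqref{eq:var} uses the bound on $\|X\|$.

\mypar{Step 2: The upper bound.} Now let $\|X\|\leq B$, so that $|S|\leq FB$. Since $(2r)!\geq(p/e)^{2r}$ and $p^q\leq4^r$, \eqref{eq:bias} gives $|\bar\psi(S)|\leq\{C_1/(pL)\}^{2r+q}$ for a constant $C_1$, which we take larger than $200FB$. Moreover, \eqref{eq:var} gives $V(X)\lesssim L^{2-q}$. For $L\geq C_1$, Lemma~\ref{lem:1}, \eqref{eq:V} and \eqref{eq:slope} bound the risk by a constant multiple of
\begin{align}
\label{eq:tradeoff}
K^{-a-2b}+\Big(\frac{C_1}{pL}\Big)^{4r+2q}+\frac{L^{2-q}}n\Big(K+\frac{K^{a+1}}p\Big).
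\end{align}
For the stated $K$ and $L$, the first two terms are at most $\varrho$. If $L=C_1$, the third term is $\lesssim\varrho^{-\nu_1}/n+\varrho^{-\nu_2}/(np)\leq2\varrho$, because $\varrho\geq\max(\varrho_1,\varrho_2)$. If $L>C_1$, then $\varrho^{-1}\geq p^{4r}\geq2^p$, and so $K^a\gtrsim p$. The third term is then $\lesssim\varrho^{-\tau_p-\nu_2}/(np^{3-q})\leq\varrho$, because $\varrho\geq\varrho_3$. This proves the upper bound.

\mypar{Step 3: Reduction to testing.} Let $\Dv(P,P')=\int(\dd P-\dd P')^2/(\dd P+\dd P')$. This $f$-divergence lies between $\int(\sqrt{\dd P}-\sqrt{\dd P'})^2$ and twice that quantity. It does not decrease when additional variables are revealed. If a revealed variable has the same law under $P$ and $P'$, the divergence is the average of the conditional divergences.

Given $\delta\in(0,1]$, take $\Lambda$ from \ref{P} with $K\asymp\delta^{-2\nu_1}$. For $\omega\in\{-1,1\}^\Lambda$ put
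\begin{align*}
\beta_\omega=\beta^\circ+\delta K^{(a-1)/2}\sum_{k\in\Lambda}\omega_k\phi_k,\qquad X^\circ=2\sum_{k\notin\Lambda}k^{-a/2}\xi_k\phi_k.
\end{align*}
Here $\beta^\circ$ will be orthogonal to $\phi_k$ for $k\in\Lambda$, and $\xi_0,\xi_1,\ldots$ are independent uniform signs. Both $\|\beta_\omega-\beta^\circ\|^2_{\Hs^m}\asymp\delta^2K^{a+2b}$ and $\|X^\circ\|$ are bounded by constants depending only on $(d,m,\kappa)$. The same holds for all other bounds needed to verify \ref{A1}--\ref{A4} below, and this determines $B_0$.

Suppose that for each $\omega$ we have a member of the class with coefficient function $\beta_\omega$, and let $P_\omega$ be the law of the data of one subject. Suppose also that
\begin{align}
\label{eq:assouad}
\Dv(P_\omega,P_{\omega'})\leq1/n\qquad\text{whenever }\omega\text{ and }\omega'\text{ differ in one coordinate.}
\end{align}
Then the squared Hellinger distance between the $n$-fold products is at most $1$. By Assouad's lemma \citep[Theorem~2.12]{Tsy}, every estimator of $\omega$ has at least $K/16$ wrong coordinates in expectation, for some $\omega$. Apply this to the signs of the $\langle\widehat\beta,\phi_k\rangle$, $k\in\Lambda$. Each wrong sign contributes at least $\delta^2K^{a-1}$ to $\|\widehat\beta-\beta_\omega\|^2$. Hence
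\begin{align}
\label{eq:lower}
\max_\omega\E\{\|\widehat\beta-\beta_\omega\|_*^2\}\gtrsim\delta^2\qquad\text{and}\qquad\max_\omega\E\{\|\widehat\beta-\beta_\omega\|^2\}\gtrsim\delta^2K^a.
\end{align}
By \ref{A3}, the minimax prediction risk is then $\gtrsim\delta^2$.

For fixed $\T_1,\ldots,\T_p$, let $G_f$ be the Gaussian law on $\mathbb R^p$ with mean $(f(\T_j))_{j\leq p}$ and identity covariance. Direct calculation gives, with $v=p\|f\|_\infty^2$,
\begin{align}
\label{eq:gauss}
\Dv(G_f,G_{-f})\leq2\min(1,v),\qquad\frac{G_f+G_{-f}}2\geq e^{-v/2}G_0,\qquad\int\frac{(\dd G_f-\dd G_{-f})^2}{\dd G_0}\leq4\sinh v.
\end{align}

\mypar{Step 4: The terms $\varrho_1$ and $\varrho_2$.} These terms are known for other classes \citep{YYa}, and we verify them for ours. Take $\beta^\circ=0$, $X=X^\circ+K^{-a/2}\sum_{k\in\Lambda}\xi_k\phi_k$ and independent standard Gaussian $\epsilon,\zeta_1,\ldots,\zeta_p$. Then \ref{A1}--\ref{A4} and \ref{B4} hold.

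Let $\omega$ and $\omega'$ differ at $k$. Reveal all $\xi_l$ with $l\neq k$, condition on the $\T_j$, and subtract the known parts of the observations. What remains has law $(G_f\otimes\Gamma_{\omega_k}+G_{-f}\otimes\Gamma_{-\omega_k})/2$, where $f=K^{-a/2}\phi_k$ and $\Gamma_s=\mathcal N(s\delta K^{-1/2},1)$. The difference of the two laws is $\pm(G_f-G_{-f})\otimes(\Gamma_1-\Gamma_{-1})/2$, and their sum is $(G_f+G_{-f})\otimes(\Gamma_1+\Gamma_{-1})/2$. The conditional divergence is therefore $\Dv(G_f,G_{-f})\Dv(\Gamma_1,\Gamma_{-1})/2$, and
\begin{align*}
\Dv(P_\omega,P_{\omega'})\lesssim\min(1,pK^{-a})\,\delta^2/K\asymp\min\big(\delta^{2+2\nu_1},\ p\,\delta^{2+2\nu_2}\big).
\end{align*}
Thus \eqref{eq:assouad} holds for $\delta^2=c\max(\varrho_1,\varrho_2)$ with a small constant $c>0$.

\mypar{Step 5: The model for $\varrho_3$.} Let $\delta^2=c\varrho_3$, with $c\in(0,1]$ to be chosen. Put
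\begin{align*}
N=2r+1,\qquad\Delta=1/N,\qquad C_3=4C_2^2,\qquad L=(C_3p)^{-1}\delta^{-1/(2r+q)}.
\end{align*}
If $L<1$, then $\varrho_3^{-\tau_p}\leq\delta^{-2\tau_p}\leq(C_3p)^{2-q}$. In that case $\varrho_3^{1+\nu_2}=\varrho_3^{-\tau_p}/(np^{3-q})\lesssim1/(np)$, so $\varrho_3\lesssim\varrho_2$ and Step 4 suffices. Assume therefore that $L\geq1$. Since $(C_2N)^N\leq(C_3p)^{2r}$, condition \eqref{eq:delta} holds. Put $\gamma=K^{(1-a)/2}$. From $\delta\leq p^{-2r}\leq2^{-p}$ and $a>1$ we obtain $p\gamma^2\lesssim1$.

Let $\sigma$ and $U$ be as in Lemma~\ref{lem:2} and let $k^\star$ be uniform on $\Lambda$, with $\sigma$, $k^\star$ and the $\xi_k$ independent. Take
\begin{align*}
X=X^\circ+U\phi_1+\gamma\xi_0\phi_{k^\star},\qquad\beta^\circ=\phi_1.
\end{align*}
The coefficients of $X$ are centered and uncorrelated, with variances $\asymp k^{-a}$, and $\|X\|$ is bounded. Hence \ref{A3} holds. Given all these variables, let $\epsilon$ have density $g_{\sigma,s}$ with $s=\xi_0\omega_{k^\star}$. Symmetry and the tail bound are preserved under mixing, so \ref{A4} holds. Moreover,
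\begin{align}
\label{eq:Yprime}
Y':=Y-\langle X^\circ,\beta^\circ\rangle=U+\xi_0\omega_{k^\star}\delta+\epsilon.
\end{align}
Independently for each $j$, draw $\T_j$ uniformly and toss a fair coin to decide between two kinds of measurement,
\begin{align*}
Z_j=X^\circ(\T_j)+2\sigma_{I_j}\phi_1(\T_j)\qquad\text{or}\qquad Z_j=X^\circ(\T_j)+2\{\gamma\xi_0\phi_{k^\star}(\T_j)+\zeta_j'\}.
\end{align*}
Here $I_j$ is uniform on $\{1,\ldots,N\}$ and $\zeta_j'$ is standard Gaussian. Given $Y$, $\sigma$, $k^\star$ and the $\xi_k$, the pairs $(\T_j,Z_j)$ are i.i.d., and $Z_j-X(\T_j)$ has mean zero given $\T_j$ and a bounded second moment. Their law depends only on $(X^\circ,U,\xi_0,k^\star)$. This vector is a function of $X$, since $|U|\leq1$ and so $2\xi_1+U$ determines $\xi_1$. Hence \ref{A1} holds.

\mypar{Step 6: The divergence for $\varrho_3$.} Reveal $X^\circ$, the coins and the $I_j$, and condition on these and on the $\T_j$. If all $p$ measurements are of the first kind, the data are a function of $(\sigma,Y')$. The law of this pair does not depend on $\omega$, because $\xi_0\omega_{k^\star}$ is a uniform sign independent of $\sigma$.

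Otherwise the measurements involve at most $r$ of the signs $\sigma_l$. Choose a set $\mathcal J$ of $r$ indices that contains theirs. Reveal $\sigma_{\mathcal J}$ and all $p$ variables $\gamma\xi_0\phi_{k^\star}(\T_j)+\zeta_j'$. The data are a function of these variables and $Y'$, whose joint law is
\begin{align*}
\widetilde P_\omega=\frac1{2K}\sum_{k\in\Lambda}\big(G_{\gamma\phi_k}\otimes Q_{\omega_k}+G_{-\gamma\phi_k}\otimes Q_{-\omega_k}\big).
\end{align*}
By Lemma~\ref{lem:2}, \eqref{eq:gauss} and $p\gamma^2\lesssim1$, we have $\widetilde P_\omega\gtrsim G_0\otimes Q_0$. If $\omega$ and $\omega'$ differ at $k$, then
\begin{align*}
\widetilde P_\omega-\widetilde P_{\omega'}=\pm\frac1{2K}(G_{\gamma\phi_k}-G_{-\gamma\phi_k})\otimes(Q_1-Q_{-1}).
\end{align*}
Using Lemma~\ref{lem:2} and \eqref{eq:gauss} once more, we conclude that
\begin{align}
\label{eq:final}
\Dv(P_\omega,P_{\omega'})\lesssim\frac{p\gamma^2}{K^2}\,\delta^2L^{q-2}=pK^{-a-1}\delta^2L^{q-2}\asymp p^{3-q}\,\delta^{2(1+\nu_2+\tau_p)}\leq\frac cn.
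\end{align}
The implied constants do not depend on $c$, so \eqref{eq:assouad} holds for small $c$. The proof is complete.

\subsection{Proofs of Corollaries~\ref{cor:1} and~\ref{cor:2}}

By the definitions and the bound $p^{1/r}\leq2$,
\begin{align*}
(\varrho_3/\varrho_2)^{1+\nu_2+\tau_p}=\varrho_2^{-\tau_p}p^{q-2}\asymp\Big[p^{-1}n^{\frac1{(1+\nu_2)(4p-4+2q)}}\Big]^{2-q},
\end{align*}
and $0<\tau_p\leq1/2$. The expression in square brackets decreases in $p$. At $p=xp_n^\star$ with $x>0$ fixed it equals $(\log n)^{1/x-1+o(1)}$. Moreover, $\varrho_1\leq\varrho_2$ for $p\leq p_n^\star$ and large $n$. Corollary~\ref{cor:1} now follows from Theorem~\ref{thm:1}.

For Corollary~\ref{cor:2}, note that $1-a\nu_1=2b\nu_1=2m/(2m+2\kappa+d)$. The upper bound follows from $\|\widehat\beta_n-\beta_0\|^2\leq K^a\|\widehat\beta_n-\beta_0\|_*^2+R^2K^{-2b}$. The lower bound is the second part of \eqref{eq:lower}, which was established with $\delta^2\asymp\varrho$.

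\subsection{Proof of Theorem~\ref{thm:2}}

Constants may now depend on $p$. For large $n$ we have $\varrho=\varrho_3\asymp n^{-1/(1+\nu_2+\tau_p)}$.

\mypar{Step 1: Upper bound over $\mathcal P_q^+$.} Use the estimator of Theorem~\ref{thm:1}, for which $L\to\infty$. On the event $\{\|X\|\leq\sqrt L\}$, \eqref{eq:slope} applies for large $n$ and we take $\rho=\bar\psi(S)$ in \eqref{eq:mono}. All moments of $\|X\|$ are bounded, so by \eqref{eq:bias} this event contributes $\lesssim L^{-4r-2q}$ to $\E\{\rho^2\}$.

The complementary event has probability at most $\exp(1-L/B^2)$. On it we take $w=1$ and define $\rho$ by \eqref{eq:mono}, so that $|\rho|\lesssim LD^r$. By the Cauchy--Schwarz inequality, its contribution is exponentially small in $L$. Finally, \eqref{eq:var} gives $V(X)\lesssim L^{2-q}D^{2r}$, whence $\mathcal V\lesssim L^{2-q}K^{a+1}$. Lemma~\ref{lem:1} yields \eqref{eq:tradeoff} again, and the risk is $\lesssim\varrho$.

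\mypar{Step 2: Lower bound over $\mathcal P_q^-$.} We modify Step 5 of the proof of Theorem~\ref{thm:1} by placing the signs in the predictor itself. Let $v_1,\ldots,v_N$ be smooth orthonormal functions with disjoint compact supports in the left half of $\mathcal I$. Choose $c_p>0$ with $c_p\sum_l(\|v_l\|_{\Hs^m}+\|v_l\|_{\Hs^{\kappa+d/2}})\leq1$ and $\Delta:=c_p^2\leq1/N$. Take $\delta^2=c\varrho_3$ and define $L$ by equality in \eqref{eq:delta}. Then $L\asymp\delta^{-1/(2r+q)}$, and $L\geq1$ for large $n$. Put
\begin{align*}
X=X^\circ+c_p\sum_{l=1}^N\sigma_lv_l+\gamma\xi_0\phi_{k^\star},\qquad\beta^\circ=c_p\sum_{l=1}^Nv_l.
\end{align*}
Define $\epsilon$ as before and let the $\zeta_j$ be independent standard Gaussian variables.

The middle term of $X$ has norm at most $1$ and adds at most $\|f\|^2_{-(\kappa+d/2)}$ to $\E\{\langle X,f\rangle^2\}$. Hence the model lies in $\mathcal P_q^-$. By \ref{P}, the $v_l$ are orthogonal to $\phi_k$ for $k\in\Lambda$, so \eqref{eq:Yprime} remains true.

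Reveal $X^\circ$ and the $\zeta_j$ of the points in the left half, and condition on these and on the $\T_j$. A point in the left half then discloses at most one sign $\sigma_l$. A point in the right half discloses $\gamma\xi_0\phi_{k^\star}(\T_j)+\zeta_j$. These are the two kinds of measurement treated in Step 6 of the proof of Theorem~\ref{thm:1}. That step applies unchanged and gives \eqref{eq:final}, and the lower bound follows from \eqref{eq:lower}.

\subsection{Proof of Theorem~\ref{thm:3}}

The lower bound is Step 4 of the proof of Theorem~\ref{thm:1}. For the upper bound we use the interpolation formula of \citet{Riesz}: every trigonometric polynomial $t$ of degree at most $J$ satisfies $t'(0)=\sum_{l=1}^{2J}\lambda_lt(x_l)$, and $\sum_l|\lambda_l|=J$.

Let $\varphi_Y(u)=\E\{e^{\ii uY}\}$. Since $\Prob(|Y|\leq2FB)\geq3/4$, for $|u|\leq u_0$ we have $\Real\varphi_Y(u)\geq\frac34\cos\frac1{16}-\frac14\geq\frac14$. The projection defining $\widehat\varphi_Y$ therefore does not increase the error, and $\E\{|\widehat\varphi_Y(u_l)-\varphi_Y(u_l)|^2\}\leq1/\lfloor n/2\rfloor$.

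Put $\Xi(z)=e^{\ii zS}/\E\{e^{\ii zS}\}$. By \ref{B4}, $\E\{e^{\ii uY}|X\}=\varphi_Y(u)\Xi(u)$ for $|u|\leq u_0$. On the complex disc $|z|\leq4u_0$ we have $|e^{\ii zS}-1|\leq1/3$. Hence $\Xi$ is holomorphic and bounded by $2$ there, and $\Xi'(0)=\ii S$ because $X$ is centered. By Cauchy's estimates, its Taylor polynomial $\Xi_J$ of degree $J$ satisfies $|\Xi-\Xi_J|\leq4^{-J}$ on $[-u_0,u_0]$. Applying Riesz's formula to $t(x)=\Xi_J(u_0\sin x)$ gives
\begin{align*}
\Big|\frac1{u_0}\sum_{l=1}^{2J}\lambda_l\,\Xi(u_l)-\ii S\Big|\leq\frac{J4^{-J}}{u_0}.
\end{align*}

Now condition on the first $\lfloor n/2\rfloor$ subjects. As $|\widehat\varphi_Y|\geq1/4$, the score \eqref{eq:score2} satisfies \eqref{eq:mono} with $w=1$ and
\begin{align*}
\eta=\frac{J4^{-J}}{u_0}+\frac8{u_0}\sum_{l=1}^{2J}|\lambda_l|\,|\widehat\varphi_Y(u_l)-\varphi_Y(u_l)|.
\end{align*}
By Minkowski's inequality, $\E\{\eta^2\}\lesssim J^2/n$. Moreover, $|c_0|\leq4J/u_0$, $c_1=-1$ and the other coefficients vanish, so that $V(X)\lesssim J^2$. Lemma~\ref{lem:1} and \eqref{eq:V} bound the unconditional risk by a constant multiple of
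\begin{align*}
K^{-a-2b}+\frac{\log^2n}n\Big(K+\frac{K^{a+1}}p\Big).
\end{align*}
For $K=\lceil\bar\varrho^{\,-\nu_1}\rceil$ this is $\lesssim\bar\varrho$, which completes the proof.

\end{document}
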